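# From Hamiltonian terms to excitations: The limit of expanding local measurement designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling cost of molecular energy estimation can be lowered by adding local Pauli bases to an optimized design. Existing expansion methods value a basis through the Hamiltonian terms that it measures. We show that this criterion can miss a factor proportional to the number of terms, and we identify the quantity that governs the true limit. For a dense two-body Hamiltonian on $N$ modes, with off-diagonal coefficients of unit size, every term-based design has variance coefficient $\Omega(N^8)$ at weakly excited states. This holds even with exact covariances and all $3^N$ bases. Under the Jordan–Wigner mapping, we construct an unbiased estimator that also uses bases incompatible with the terms. In every state, it estimates the off-diagonal energy with variance coefficient $O(N^4\langle(1+\nu)^4\rangle)$, where $\nu$ counts particles and holes relative to a reference determinant. It requires neither covariances nor entangling gates, and a matching lower bound shows that the fourth moment is sharp. The same upper bound holds for the Bravyi–Kitaev mapping up to a polylogarithmic factor. The results are asymptotic, and the constants are large.

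## I. Introduction

Sampling is a leading cost of variational quantum chemistry [1]. Measuring qubit-wise commuting (QWC) terms together reduces this cost using only local rotations [2]. The groups can be built from coefficient magnitudes [3] or generated shot by shot [4], and coefficients can be split among overlapping groups [5]. On specially constructed Hamiltonians, overlap improves on sorted insertion by a factor linear in the number of groups [6].

Zhao, Yao, Sun, and Li [7] used $c$-optimal design [8] to decide which bases to add to an optimized design. Their variance-guided measurement group construction (VGMC) has an exact admission test, and it lowers the variance of four molecular benchmarks by 18–23%. Like the methods above, it forms estimators from the Hamiltonian terms measurable in each basis.

A basis also measures operators outside the Hamiltonian. Choi, Yen, and Izmaylov [9] introduced these as "ghost" products, whose coefficients cancel between fragments. With fully commuting fragments, they gained factors of up to 1.8 over coefficient splitting. Dual frame optimization uses the same freedom for randomized measurements [10]. Zahariev and Glezakou [11] certified the term-based optimum over all local bases for H$_4$ and improved on it with ghosts. They noted that ghosts can make redundant bases useful again, but did not determine the unrestricted optimum. These molecular gains are numerical and concern small systems.

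For general states, local measurements under ternary-tree mappings estimate two-body correlators with variance $O(N^4)$ [12], and fermionic Gaussian circuits achieve $O(N^2)$ [13]. At fixed particle number, entangling orbital rotations remove the dependence on $N$ [14,15].

We ask what remains once no basis passes the VGMC test. Can a basis that measures no Hamiltonian term be worth adding? If so, how far can expansion lower the variance?

Let $\Phi_{\rm term}$ be the optimal variance coefficient over all local bases with term-based estimators, and let $\Phi_{\rm all}$ be the optimum without that restriction. For the off-diagonal part of a dense Jordan–Wigner (JW) Hamiltonian, we prove

$$
\Phi_{\rm term}=\Omega(N^8),\qquad \Phi_{\rm all}=O\big(N^4\langle(1+\nu)^4\rangle\big).
$$

The first bound holds whenever $\langle\nu\rangle$ is below a small multiple of $N$. The second holds in every state and is sharp. Configuration interaction with singles and doubles (CISD) has $\nu\le4$, so the two optima differ there by a factor $\Omega(N^4)$. This separation persists, up to logarithms, under the Bravyi–Kitaev (BK) mapping used in Ref. [7].

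Section II defines the two optima and bounds the term-based one. Section III develops the estimator and a candidate score. Section IV constructs the bases and establishes the optimal scaling. Section V discusses limitations. The appendices contain the remaining proofs.

## II. Problem formulation

### A. Designs and estimators

Up to a constant, a two-body Hamiltonian on $N$ modes is $H=\sum_jc_jP_j$. The $c_j$ are real, and the $P_j$ are distinct Hermitian products of two or four Majorana operators. We represent them as Pauli strings under the JW or BK mapping, taking $N$ to be a power of two for BK.

A design writes $H=\sum_bF_b$, where $F_b$ is Hermitian and diagonal in the basis $b\in\{X,Y,Z\}^N$. It assigns shot fractions $a_b>0$ that sum to one. The resulting estimator is unbiased in every state. With $M$ shots in the state $\rho$, its variance is $\Psi/M$, where

$$
\Psi=\sum_b\frac{\operatorname{Var}F_b}{a_b},\qquad \inf_a\Psi=\Big(\sum_b\operatorname{sd}F_b\Big)^2. \tag{1}
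$$

Here $\operatorname{sd}$ is the standard deviation in $\rho$.

Let $\Phi_{\rm all}(H)$ be the infimum of $\Psi$ over all designs. Let $\Phi_{\rm term}(H)$ be the infimum over designs with $F_b=\sum_jx_{bj}P_j$, where only terms measurable in $b$ appear. Every VGMC output has true variance coefficient at least $\Phi_{\rm term}$, whatever its covariance model or addition budget.

We use three consequences of Eq. (1).

1. The function $\sqrt{\Phi_{\rm all}}$ is subadditive in the observable and is at least its standard deviation.
2. The function $\Phi_{\rm all}$ is concave in $\rho$, since each variance is concave.
3. Suppose a random Hermitian operator $D$ is always diagonal in some local basis and has mean $H$. Then $\Phi_{\rm all}(H)\le\mathbb E\langle D^2\rangle$. To see this, take $F_b=\mathbb E[D\,\mathbf 1_{\text{basis}=b}]$ and use the triangle and Jensen inequalities.

Throughout, $C$ is an absolute constant and $C_k$ depends only on $k$. Their values may change between lines.

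### B. Excitations

Fix a reference determinant, such as the Hartree–Fock state. Let $|T\rangle$ be the determinant whose occupations differ from the reference on $T\subseteq[N]$. We write $\mathbb E_T$ for the average with probabilities $\langle T|\rho|T\rangle$, and we identify functions of $T$ with diagonal operators. Thus $\nu=|T|$. Define

$$
\Lambda=\mathbb E_T(1+|T|)^4 .
$$

Each $P_j$ changes the occupations on a *flip set* $S_j$ of size $0$, $2$, or $4$. Let $H'$ be the sum of the terms with $S_j\ne\varnothing$, and put

$$
w_S=\sum_{j:S_j=S}|c_j|,\qquad \|c\|_*^2=\sum_{S\neq\varnothing}w_S^2 .
$$

If all coefficients of $H'$ have modulus at most one, then $w_S\le16$ for $|S|=4$ and $w_S\le4N$ for $|S|=2$. In that case $\|c\|_*^2\le CN^4$.

A *CI state* is an eigenvector of $H$ compressed to the span of some set of determinants. Exact eigenstates and CISD states are examples. For a CI state $\psi$, the vector $(H-\langle H\rangle)\psi$ is the component of $(H'-\langle H'\rangle)\psi$ outside that span. Hence $\operatorname{sd}H\le\operatorname{sd}H'$ and $\operatorname{sd}(H-H')\le2\operatorname{sd}H'$. The operator $H-H'$ is measured in a single basis, so

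$$
\Phi_{\rm all}(H)\le9\,\Phi_{\rm all}(H')\quad\text{in every CI state.} \tag{2}
$$

For the lower bounds, fix an interval $Q$ of $n\ge8$ modes, divided into four equal consecutive quarters. For BK, take $Q$ to be a dyadic interval. Let $\mathcal B$ index the terms that flip one mode in each quarter, none of these modes being the last of its quarter. We call $H$ *$\kappa$-dense* if the coefficients of $H'$ have modulus at most one and $\sum_{j\in\mathcal B}|c_j|\ge\kappa N^4$.

### C. The limit of term-based expansion

**Theorem 1.** *For either mapping and every state, let $\delta_j$ be the probability that $T$ meets $S_j$. Then*

$$
\sqrt{\Phi_{\rm term}(H)}\ \ge\ \frac12\sum_{j\in\mathcal B:\ \delta_j\le1/64}|c_j| .
$$

*In particular, if $H$ is $\kappa$-dense and $\mathbb E_T|T|\le\kappa N/128$, then $\Phi_{\rm term}(H)\ge\kappa^2N^8/16$.*

Appendix B gives the proof. Measuring every term of $H'$ separately already achieves $O(N^8)$. In this regime, grouping, splitting, covariance information, and expansion together save only a constant factor.

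An example shows what these designs omit. Fix a qubit $q$ and consider, at the reference state, the JW Hamiltonian

$$
H=\sum_{i<q<i'}c_{ii'}\,X_iZ_{i+1}\cdots Z_{i'-1}X_{i'} .
$$

No two terms are QWC, so $\Phi_{\rm term}=\|c\|_1^2$ and no further group exists.

Replace the $Z$ factors of $P_j$ by their reference values to obtain $P_j^0=\pm X_iX_{i'}$. The difference $P_j-P_j^0$ is diagonal in a basis measuring $P_j$ and has zero variance. All the $P_j^0$ are measured together in the all-$X$ basis, which measures no term of $H$. This gives $\Phi_{\rm all}=\|c\|_2^2=\operatorname{Var}H$.

Away from the reference, the same argument leaves a residual $2\sum_j|c_j|\sqrt{\epsilon_j}$ in the bound on $\sqrt{\Phi_{\rm all}}$. Here $\epsilon_j$ is the probability that the $Z$ string of $P_j$ differs from its reference value. To remove this one-norm, the corrections must also share shots.

## III. Estimation and basis evaluation

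This section uses the JW mapping. Write $P_j=\sigma_j\chi_j(T)$, where $\sigma_j$ is a signed string of $X$ and $Y$ factors on $S_j$. The diagonal factor is $\chi_j(T)=(-1)^{|T\cap J_j|}$, where $J_j$ is the set of qubits on which $P_j$ has a $Z$.

Let $R_b$ be the set of qubits that $b$ measures in $X$ or $Y$. We write $b\sim j$ if $b$ agrees with $\sigma_j$ on $S_j$. This allows conflicts on $R_b\cap J_j$. We treat terms with a common flip number $k=|S_j|$ together.

### A. Estimation from incompatible bases

A *layout* consists of a basis $b$ and, for each $j$ with $b\sim j$, a set $B_j$ satisfying

$$
R_b\cap J_j\subseteq B_j\subseteq R_b\setminus S_j .
$$

For a distribution over layouts, define

$$
\pi_j(T)=\mathbb E\big[\mathbf 1_{b\sim j}\,2^{-|T\cap B_j|}\big]. \tag{3}
$$

We assume this is positive. It plays the role of the fraction of shots measuring $P_j$. A conflict costs a factor of two at an excited qubit and nothing at an unexcited one.

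For each shot, draw a layout. Independently of it, assign each qubit independently to a set $U$, $V$, or $K$, with probabilities $37/40$, $2/40$, and $1/40$. Measure the qubits in $R=R_b\cap K$ as prescribed by $b$, and measure all others in $Z$. The outcome reveals $T\setminus R$. Record the value of $\widehat P_j=\sigma_jg_j(T)$, where

$$
g_j(T)=40^k\,\mathbf 1_{b\sim j,\ S_j\subseteq K}\;
\frac{2^{-|T\cap U\cap B_j|}}{\pi_j(T\cap U)}\;
(-1)^{|(T\cap J_j)\setminus R|}\;2^{|T\cap J_j\cap R_b\cap V|}. \tag{4}
$$

This function depends only on $T\setminus R$, so $\widehat P_j$ is diagonal in the measured basis.

The last two factors in Eq. (4) correct for unobserved qubits by linear inversion, as in lossy population recovery [16]. Used alone, that correction has a second moment exponential in the number of excited conflicts. The fraction suppresses this growth by favoring layouts with few observed conflicts. Its normalization follows the idea of multiple importance sampling [17].

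Controlling covariances between terms needs one more condition. Write $S_j=\{i_1<\dots<i_k\}$. A layout is *ordered* if there are linear orders $\prec_1,\dots,\prec_k$ on the qubits, common to all terms, with the following property: $B_j$ contains every $q\in R_b\setminus S_j$ such that $q\prec_ti_t$ for some $t$. The choice $B_j=R_b\setminus S_j$ is always ordered.

**Theorem 2.** *The estimator satisfies $\mathbb E\widehat P_j=P_j$. In every state,*

$$
\mathbb E\langle\widehat P_j^{\,2}\rangle\le40^k\,\mathbb E_T\frac1{\pi_j(T)} . \tag{5}
$$

*If all layouts are ordered, then also*

$$
\mathbb E\Big\langle\Big(\sum_jc_j\widehat P_j\Big)^2\Big\rangle\le C_k\sum_jw_{S_j}|c_j|\;\mathbb E_T\frac1{\pi_j(T)} . \tag{6}
$$

*Proof.* Fix $T$. The event $S_j\subseteq K$ has probability $40^{-k}$, which cancels the prefactor. Condition on this event, on $U$, and on the layout.

Consider the last two factors of Eq. (4). An excited qubit in $(J_j\cap R_b)\setminus U$ contributes $-2$ with probability $2/3$ and $1$ with probability $1/3$, so its mean contribution is $-1$. Every other excited qubit of $J_j$ contributes exactly $-1$. By independence, these two factors average to $\chi_j(T)$.

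By Eq. (3), the fraction multiplied by $\mathbf 1_{b\sim j}$ averages to one over layouts. Hence $\mathbb Eg_j(T)=\chi_j(T)$, which proves unbiasedness.

For the second moment, note that $\pi_j(T\cap U)\ge\pi_j(T)$. After this replacement, average $g_j(T)^2\,2^{|T\cap R\cap B_j|}$ over the assignments. Each qubit of $T\cap B_j$ contributes a factor of at most

$$
\frac{37}{40}\cdot\frac14+\frac2{40}\cdot4+\frac1{40}\cdot2=\frac{77}{160}<\frac12 .
$$

Therefore

$$
\mathbb E\big[g_j(T)^2\,2^{|T\cap R\cap B_j|}\big]
\le40^k\,\frac{\mathbb E[\mathbf 1_{b\sim j}2^{-|T\cap B_j|}]}{\pi_j(T)^2}
=\frac{40^k}{\pi_j(T)} . \tag{7}
$$

The operator $\widehat P_j^{\,2}=g_j^2$ is diagonal in the determinants, so Eq. (5) follows. Appendix A derives Eq. (6) from Eq. (7). ∎

### B. Scoring candidate bases

Take $B_j=R_b\cap J_j$ and draw $b$ with probability $a_b$. Equation (5) suggests the convex objective and score

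$$
\Upsilon(a)=\sum_jc_j^2\,\mathbb E_T\frac1{\pi_j(T)},\qquad
\omega_b=-\frac{\partial\Upsilon}{\partial a_b}=\sum_{j:\,b\sim j}c_j^2\,\mathbb E_T\frac{2^{-|T\cap R_b\cap J_j|}}{\pi_j(T)^2}.
$$

As in Ref. [7], moving shots to $b$ lowers the objective to first order exactly when $\omega_b>\Upsilon(a)$. This score uses only determinant probabilities, and it can be positive for a basis that measures no term. The objective is sharp in the following sense.

**Proposition 1.** *Suppose all terms have four flips. Fix a law of $T$, and let $\Upsilon^\star=\inf_a\Upsilon(a)$.*

*(i) In every state whose excitation set is stochastically dominated by this law, the average of $\Phi_{\rm all}$ over independent uniform signs of the $c_j$ is at most $40^4\Upsilon^\star$.*

*(ii) One such state has $\Phi_{\rm all}\ge\Upsilon^\star$ for every choice of signs.*

For (i), averaging over signs removes the cross terms. Equation (5) then gives the bound, because $1/\pi_j(T)$ increases with $T$. Appendix B proves (ii).

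## IV. Construction of measurement bases

### A. Jordan–Wigner designs

The following bounds require no average over signs.

**Theorem 3.** *Under the JW mapping, every two-body Hamiltonian and every state satisfy*

$$
\Phi_{\rm all}(H')\le C\,N^4\Lambda\max_{j:S_j\neq\varnothing}c_j^2, \tag{8}
$$

$$
\Phi_{\rm all}(H')\le C\,\|c\|_*^2\;\mathbb E_T\big[(1+|T|)^4\log^2(2+|T|)\big]. \tag{9}
$$

*Each bound is achieved by an estimator that does not depend on the state, with a basis distribution that depends only on $N$.*

*Proof of Eq. (8).* Give half the shots to each of $k=2$ and $k=4$. Draw independent cuts $v_1,\dots,v_k\in[N]$. For odd $t$, use the law

$$
p_v=\frac1{2N}+\frac12\mathbf 1_{v=N},
$$

and for even $t$ use its mirror image. Let $b$ be $Z$ on the open interval $(v_1,v_2)$, and also on $(v_3,v_4)$ if $k=4$. Reversed intervals are empty. On every other qubit, choose $X$ or $Y$ uniformly and independently.

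For odd $t$, the order $\prec_t$ begins $v_t,v_t-1,\dots,1$. For even $t$, it begins $v_t,v_t+1,\dots,N$. Complete these orders arbitrarily, and take the smallest sets $B_j$ that make the layout ordered.

For $k=4$, we have $J_j=(i_1,i_2)\cup(i_3,i_4)$. For $k=2$, the set $J_j$ differs from $(i_1,i_2)$ in at most one qubit.

Consider the event that $v_t\ge i_t$ for all odd $t$ and $v_t\le i_t$ for all even $t$. On this event $S_j\subseteq R_b$, so $b\sim j$ with probability $2^{-k}$. Apart from at most one qubit, $B_j$ lies in the union of the intervals $(i_t,v_t]$ for odd $t$ and $[v_t,i_t)$ for even $t$. The cuts are independent, so

$$
\pi_j(T)\ge2^{-k-1}\prod_{t=1}^k\Pi_t(i_t).
$$

For odd $t$, the function $\Pi_t$ is

$$
\Pi(i)=\sum_{v\ge i}p_v\,2^{-|T\cap(i,v]|},
$$

and for even $t$ it is the mirror analogue.

For $i<N$, we have the recursion $\Pi(i)=\frac1{2N}+2^{-\mathbf 1_{i+1\in T}}\,\Pi(i+1)$. The inequality $x\le-\ln(1-x)$ then gives

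$$
\frac1{2N\,\Pi(i)}\le\ln\frac{\Pi(i)}{\Pi(i+1)}+\mathbf 1_{i+1\in T}\ln2 .
$$

The logarithms telescope. Since $\Pi(1)\le1$ and $\Pi(N)\ge1/2$,

$$
\sum_{i<N}\frac1{\Pi(i)}\le2N(1+|T|).
$$

The mirror sum over $i>1$ obeys the same bound. We always have $i_t<N$ for odd $t$ and $i_t>1$ for even $t$. The right side of Eq. (6) is therefore at most

$$
C_kN^k\,\mathbb E_T(1+|T|)^k\max_{|S|=k}w_S^2 .
$$

The bounds on $w_S$ in Section II B now give Eq. (8).

*Proof of Eq. (9).* Draw a level $l\ge0$ with probability $\lambda_l=1/[(l+1)(l+2)]$. Independently on each qubit, choose $X$ and $Y$ with probability $2^{-l-1}$ each, and choose $Z$ otherwise. These are locally biased bases in the sense of Ref. [18].

With $B_j=R_b\setminus S_j$, every level $l$ gives

$$
\pi_j(T)\ge\lambda_l\,2^{-k(l+1)}\big(1-2^{-l-1}\big)^{|T|}.
$$

For $l=\lceil\log_2(1+|T|)\rceil$, the last factor is at least $1/2$. Hence $1/\pi_j(T)\le C_k(1+|T|)^k\log^2(2+|T|)$, and Eq. (6) completes the proof. ∎

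In the first design, $\pi_j$ is a sum over $N^k$ choices of cuts, so each shot can be processed in polynomial time.

If $|T|\le m$ is guaranteed, a single level suffices in the second design. Equation (5), whose proof applies to any Pauli string, then gives variance at most $C_k(1+m)^k$ for every string with $k$ flips. Taking the vacuum as reference, local Pauli measurements estimate each $r$-body correlator of an $\eta$-particle state with variance $O_r(\eta^{2r})$, independently of $N$.

### B. Optimality of the fourth moment

**Theorem 4.** *Use the JW mapping. Let $\rho$ be a mixture of determinants such that the law of $T$ is invariant under permutations of $Q$, and $|T\cap Q|\le n/2$ always. Then*

$$
\Phi_{\rm all}(H)\ge\frac1{Cn^4}\Big(\sum_{j\in\mathcal B}|c_j|\Big)^2\,\mathbb E_T(1+|T\cap Q|)^4 .
$$

Appendix B gives the proof. For example, let $Q$ consist of virtual modes, and promote a random number of electrons, at most $n/2$, to a uniformly random subset of $Q$. This state has fixed electron number and $|T|=2|T\cap Q|$. For every $\kappa$-dense Hamiltonian and every distribution of the number promoted, Theorems 3 and 4 give

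$$
C^{-1}\kappa^2N^4\Lambda\le\Phi_{\rm all}(H')\le CN^4\Lambda .
$$

### C. Bravyi–Kitaev designs

A BK term can have a logarithmic number of $X$ factors. The prefactor in Eq. (4) would then be a large power of $N$. Appendix C instead expands each parity string according to its deepest excited node in the BK tree.

**Theorem 5.** *Under the BK mapping, every two-body Hamiltonian and every state satisfy*

$$
\Phi_{\rm all}(H')\le C(1+\log_2N)^{22}\,\|c\|_*^2\,\Lambda .
$$

Here the shot allocation depends on the coefficients and on the determinant probabilities.

### D. Quantifying the improvement

Combining Eq. (2) with Theorems 1, 3, and 5 gives the separation.

**Corollary 1.** *Let $H$ be $\kappa$-dense, and let $\rho$ be a CI state with $\mathbb E_T|T|\le\kappa N/128$. Under the JW mapping,*

$$
\Phi_{\rm term}(H)\ge\frac{\kappa^2N^4}{C\Lambda}\,\Phi_{\rm all}(H).
$$

*Under the BK mapping, the same holds with $C$ replaced by $C(1+\log_2N)^{22}$.*

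CISD states have $\Lambda\le625$. For fixed $\kappa$ and large $N$, a design that is optimal over all QWC groups at the CISD state can therefore still be improved with local measurements. The improvement is a factor $\Omega(N^4)$ for JW and $N^{4-o(1)}$ for BK.

## V. Conclusion

The VGMC test certifies optimality among estimators built from Hamiltonian terms. At weakly excited states, those estimators pay for conflicts on qubits whose $Z$ values are almost certain. Once this cost is removed, the overhead of local measurement for dense JW Hamiltonians is set by the fourth moment of the excitation number.

The results have several limitations. The constants and the BK logarithmic exponent are not optimized, and we claim no improvement on the small benchmarks of Ref. [7]. Real molecular coefficients vary widely in size, so Theorem 1 and Eq. (9) are the relevant comparison for a given molecule. If the excitation number grows in proportion to $N$, as it does for extended systems or fixed local noise, the guaranteed gain is only a constant factor.

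Our lower bounds concern nonadaptive Pauli designs that are unbiased in every state. Sharpness of the fourth moment is proved for JW mixtures of determinants. Whether logarithmic factors are necessary for BK remains open.

## Appendix A: Covariances between terms

The following lemma is a weighted form of the standard number-operator estimate for creation and annihilation operators.

**Lemma 1.** *Let $D=\sum_{\mathbf i}D_{\mathbf i}$, where $\mathbf i$ runs over tuples of distinct modes in $A_1\times\dots\times A_k$. Suppose $D_{\mathbf i}|T\rangle$ is a multiple of $|T\triangle\{i_1,\dots,i_k\}\rangle$ with modulus at most $d_{\mathbf i}$. Let positive weights $u_t(T,i)$ satisfy, for all $T$, all modes $q$, and all $i\in A_t$,*

$$
\sum_{i'\in T\cap A_t}\frac1{u_t(T,i')}\le2,\qquad u_t(T\triangle\{q\},i)\le4u_t(T,i).
$$

*Then $D^\dagger D\preceq C_k\sum_{\mathbf i}d_{\mathbf i}^2\prod_tu_t(T,i_t)$.*

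*Proof.* Split $D$ into $2^k$ parts according to which entries of $\mathbf i$ create an excitation. It suffices to bound one part $D_0$. Write $\mathbf p$ for the created entries and $\mathbf q$ for the removed entries. Let $u(T,\mathbf p)$ and $u(T,\mathbf q)$ denote the products of their weights.

For an output set $T'$ and $\mathbf p\subseteq T'$, put $W=T'\setminus\mathbf p$. The input set is $T=W\cup\mathbf q$, with $\mathbf q$ disjoint from $T'$. Cauchy–Schwarz in $\mathbf p$, and then in $\mathbf q$, gives

$$
|\langle T'|D_0|\psi\rangle|^2\le2^k\sum_{\mathbf p\subseteq T'}u(T',\mathbf p)\Big(\sum_{\mathbf q'}d_{\mathbf p\mathbf q'}^2\,u(W,\mathbf q')\Big)\sum_{\mathbf q}\frac{|\psi(W\cup\mathbf q)|^2}{u(W,\mathbf q)} .
$$

Both $T'$ and $W$ differ from $T$ in at most $k$ elements. We may therefore replace them by $T$ in all weights, at a cost $C_k$.

Sum over $T'$ and reindex by $(T,\mathbf p,\mathbf q)$. Since $\sum_{\mathbf q\subseteq T}1/u(T,\mathbf q)\le2^k$, we obtain

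$$
\|D_0\psi\|^2\le C_k\sum_T|\psi(T)|^2\sum_{\mathbf p,\mathbf q'}d_{\mathbf p\mathbf q'}^2\,u(T,\mathbf p)\,u(T,\mathbf q').\qquad∎
$$

*Proof of Eq. (6).* Fix the layout and the sets $U,V,K$. The operator $D=\sum_jc_j\widehat P_j$ preserves $T\setminus R$. On each block with $T\setminus R$ fixed, every $g_j$ is a scalar. The part of $D$ that flips $S\subseteq R$ has amplitude at most $d_S=\sum_{j:S_j=S}|c_jg_j|$, and

$$
d_S^2\le w_S\sum_{j:S_j=S}|c_j|\,g_j^2 .
$$

Apply Lemma 1 on the qubits $R$ with $u_t=(1+r_t)^2$, where $r_t$ counts the elements of $T\cap R$ that precede $i$ in $\prec_t$. The two hypotheses hold because $\sum_{r\ge0}(1+r)^{-2}<2$ and $(2+r)^2\le4(1+r)^2$.

The layout is ordered, so every $j$ with $g_j\ne0$ satisfies

$$
\prod_tu_t(T,i_t)\le\big(1+k+|T\cap R\cap B_j|\big)^{2k}\le C_k\,2^{|T\cap R\cap B_j|}.
$$

Thus $D^2\preceq C_k\sum_jw_{S_j}|c_j|\,g_j^2\,2^{|T\cap R\cap B_j|}$. Averaging and applying Eq. (7) proves Eq. (6). ∎

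## Appendix B: Lower bounds

### 1. Proof of Theorem 1

We first show that a basis measures at most one term of $\mathcal B$. Two distinct terms of $\mathcal B$ use different Majorana operators in some quarter. Under JW, their restrictions to that quarter anticommute. Under BK, only these Majorana operators act on the subtree spanning that quarter. Their paths, described in Appendix C, separate inside that subtree. In both cases, the two terms carry different nonidentity letters on some qubit.

Suppose $b$ measures $j\in\mathcal B$, and put $F=F_b-\langle F_b\rangle$. For $A\subseteq S_j$, let $G_A$ be the occupation parity of the modes in $A$. Any term that flips all of $S_j$ belongs to $\mathcal B$, so

$$
\frac1{16}\sum_{A\subseteq S_j}(-1)^{|A|}G_AFG_A=x_{bj}P_j .
$$

Each $G_A$ is a Pauli string. It therefore permutes the outcome vectors $|o\rangle$ of $b$ up to phases, and we denote this permutation by $o\mapsto Ao$. By Cauchy–Schwarz, every outcome satisfies

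$$
\frac1{16}\sum_AF(Ao)^2\ge x_{bj}^2 .
$$

Decompose a purification of $\rho$ as $\psi=\sum_{E\subseteq S_j}\psi_E$, according to $E=T\cap S_j$. Put

$$
\alpha(o)=\|\langle o|\psi_\varnothing\rangle\|,\qquad \beta(o)^2=\sum_{E\ne\varnothing}\|\langle o|\psi_E\rangle\|^2 .
$$

Then $\|\alpha\|_2^2=1-\delta_j$ and $\|\beta\|_2^2=\delta_j$. Each $G_A$ acts on each $\psi_E$ by a sign, so the outcome $Ao$ has probability at least $(\alpha(o)-\sqrt{15}\,\beta(o))_+^2$.

Write $\operatorname{Var}F_b=\frac1{16}\sum_{A,o}\Pr(Ao)F(Ao)^2$. The last two estimates give

$$
\operatorname{sd}F_b\ge|x_{bj}|\,\big\|(\alpha-\sqrt{15}\,\beta)_+\big\|_2\ge|x_{bj}|\big(\sqrt{1-\delta_j}-\sqrt{15\delta_j}\big).
$$

The final factor exceeds $1/2$ when $\delta_j\le1/64$. Summing over $b$ and using $\sum_bx_{bj}=c_j$ proves the first claim.

If $\delta_j>1/64$, some mode of $S_j$ is excited with probability above $1/256$. There are at most $256\,\mathbb E_T|T|$ such modes, and each is flipped by at most $16(N/4)^3$ terms of $\mathcal B$. At most $64N^3\,\mathbb E_T|T|\le\kappa N^4/2$ terms are therefore excluded. This proves the second claim. ∎

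### 2. Mixtures of determinants

**Lemma 2.** *Use the JW mapping, and let $\rho$ be a mixture of determinants. Define*

$$
\iota_{jb}=\mathbb E_T\big[\,\mathbb E_T[\chi_j\mid T\setminus R_b]^2\,\big].
$$

*Every design satisfies*

$$
\Psi\ge\sum_{j:|S_j|=4}\frac{c_j^2}{\sum_{b\sim j}a_b\,\iota_{jb}} .
$$

*Proof.* Expand $F_b$ in products of its $X$ and $Y$ outcomes, with coefficients that are functions of $T\setminus R_b$. For $b\sim j$, let $f_{bj}$ be the coefficient of $\sigma_j$.

In the state $\rho$, the $X$ and $Y$ outcomes are independent uniform signs, and they are independent of $T\setminus R_b$. Distinct four-flip terms with $b\sim j$ have distinct flip sets. Hence

$$
\operatorname{Var}F_b\ge\sum_{j:\,b\sim j,\ |S_j|=4}\mathbb E_Tf_{bj}^2 .
$$

A four-flip term is the only term of $H$ with its pattern of $X$ and $Y$ factors. The identity $\sum_bF_b=H$ thus forces $\sum_{b\sim j}f_{bj}=c_j\chi_j$. Multiply by $\chi_j$, average, and apply Cauchy–Schwarz twice:

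$$
c_j^2\le\Big(\sum_{b\sim j}\sqrt{\iota_{jb}\,\mathbb E_Tf_{bj}^2}\Big)^2\le\Big(\sum_{b\sim j}a_b\iota_{jb}\Big)\sum_{b\sim j}\frac{\mathbb E_Tf_{bj}^2}{a_b}.
$$

Dividing by the first factor and summing over $j$ proves the lemma. ∎

*Proof of Proposition 1(ii).* Draw $T_0$ from the given law, and let $T$ be a uniformly random subset of $T_0$. For fixed $T_0$, the quantity $\iota_{jb}$ is one if $T_0\cap R_b\cap J_j=\varnothing$ and zero otherwise. Therefore $\sum_{b\sim j}a_b\iota_{jb}\le\pi_j(T_0)$. Apply Lemma 2 for each $T_0$ and use concavity of the variance. Every design then has $\Psi\ge\Upsilon(a)\ge\Upsilon^\star$ in the mixed state. ∎

### 3. Proof of Theorem 4

By concavity, we may fix $T\setminus Q$ and take $T\cap Q$ to be a uniform $m$-subset of $Q$, with $m\le n/2$. Lemma 2 and Cauchy–Schwarz give

$$
\Phi_{\rm all}\ge\frac{\big(\sum_{j\in\mathcal B}|c_j|\big)^2}{\max_bI_b},\qquad I_b=\sum_{j\in\mathcal B:\,b\sim j}\iota_{jb}.
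$$

It suffices to prove $I_b\le Cn^4/(1+m)^4$. The sum has at most $(n/4)^4$ terms, which settles the case $m=0$. Assume $m\ge1$ and put $\delta=m/n$.

Fix $b$. For a term in the sum, let

$$
d=\min\big\{|R_b\cap J_j|,\ |(R_b\cap Q)\setminus J_j|\big\}.
$$

The term is determined by how either of these two counts is divided among the four quarters. At most $2(d+1)^3$ terms therefore have a given value of $d$.

Choose $\lfloor d/2\rfloor$ disjoint pairs in $R_b\cap Q$, each with one mode in $J_j$ and one outside it. Call a pair *split* if exactly one of its modes is excited. Exchanging the modes of the first split pair is a measure-preserving involution. It fixes $T\setminus R_b$ and reverses the sign of $\chi_j$. Hence

$$
\iota_{jb}\le\Pr(\text{no pair is split}).
$$

The pairs cover $s\le n/2$ modes. Consider a pattern with $u$ excitations on these modes. Its probability equals its probability under independent excitations of rate $\delta$, multiplied by

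$$
\frac{\Pr[\operatorname{Bin}(n-s,\delta)=m-u]}{\Pr[\operatorname{Bin}(n,\delta)=m]}\le C .
$$

This ratio is bounded because $m$ is the mode of $\operatorname{Bin}(n,\delta)$, and the largest atom of a binomial law with variance $v$ is $\Theta((1+v)^{-1/2})$.

Under independent excitations, each pair is split with probability $2\delta(1-\delta)\ge\delta$. Consequently,

$$
I_b\le C\sum_{d\ge0}(d+1)^3e^{-\delta\lfloor d/2\rfloor}\le C\delta^{-4}\le\frac{Cn^4}{(1+m)^4}.\qquad∎
$$

## Appendix C: The Bravyi–Kitaev mapping

### 1. Tree representation

The BK mapping [19] has the following description. Place the modes, in order, at the leaves of a complete binary tree. Add a root whose left child is the top of that tree. Each of the $N$ non-leaf nodes carries a qubit, which stores the occupation parity of the modes below its left child.

Up to signs, the first Majorana operator of mode $i$ follows the path from the root to $i$. It has $X$ at left turns and $Z$ at right turns. The second follows the same path, but stops with $Y$ at the last left turn. Each path contains at most $h=1+\log_2N$ qubits.

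Let $A_v$ be the set of modes below node $v$. Let $e_v$ project onto the states in which qubit $v$ differs from its reference value, and put $\zeta_v=1-2e_v=\pm Z_v$. The projector $e_v$ vanishes unless $T$ meets $A_v$, and each mode has $h$ ancestors. Therefore

$$
\sum_ve_v\,(1+|T\cap A_v|)\le2\sum_v|T\cap A_v|=2h|T| . \tag{C1}
$$

### 2. Proof of Theorem 5

By subadditivity, it suffices to treat the terms with a fixed flip number $k\in\{2,4\}$. Denote their sum by $H_k$.

*Decomposition.* Place the Majorana factors of $P_j$ in slots $t=1,\dots,4$, with the flipped modes first and in increasing order. A quadratic term leaves two slots empty.

Call a node *special* for $j$ if one of these factors has $Y$ there, or if two of them carry different nonidentity letters there. Four paths branch at no more than three nodes, so there are at most seven special nodes.

Assign each nonspecial $Z$ factor of $P_j$ to one slot whose path contains it. Let $y_1,\dots,y_r$ be the nodes assigned to one slot, listed from the root downward. Since $\zeta_v-1=2e_v\zeta_v$, telescoping gives

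$$
\prod_{s=1}^r\zeta_{y_s}=1+\sum_{s=1}^r2e_{y_s}\prod_{s'\le s}\zeta_{y_{s'}} .
$$

Apply this identity in every slot. The resulting summands are indexed by tuples $\mathbf v=(v_1,\dots,v_4)$, where $v_t$ is the selected node, or $\varnothing$ if the summand $1$ is selected. Set $e_\varnothing=1$, $A_\varnothing=[N]$, and $e_{\mathbf v}=\prod_te_{v_t}$. Then

$$
P_j=\sum_{\mathbf v\in\mathcal V_j}z_{j\mathbf v}P_{j\mathbf v}\,e_{\mathbf v},\qquad |z_{j\mathbf v}|\le16,\qquad|\mathcal V_j|\le(h+1)^4 .
$$

The string $P_{j\mathbf v}$ is obtained from $P_j$ by deleting, in each slot, the assigned $Z$ factors strictly below $v_t$. If $v_t=\varnothing$, all factors assigned to that slot are deleted. This string flips the same modes as $P_j$, and any basis that measures it also measures $e_{\mathbf v}$. Collecting summands by $\mathbf v$ gives $H_k=\sum_{\mathbf v}H_{\mathbf v}$.

*Bases.* For each $\mathbf v$, define a template basis. It has $Z$ at every node $v_t$, and at every ancestor where the path to $v_t$ turns right. It has $X$ elsewhere.

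For $\mathbf v\in\mathcal V_j$, every nonspecial $Z$ factor of $P_{j\mathbf v}$ agrees with the template by construction. At each $Z$ of the template, some Majorana factor of $P_j$ has $Z$. Hence every nonspecial $X$ factor of $P_{j\mathbf v}$ also agrees with the template. The string thus disagrees with the template on at most seven qubits of its support, which has size at most $4h$.

Independently on each qubit, replace the template letter by each of the other two letters with probability $\theta=1/(16h)$. The resulting basis measures $P_{j\mathbf v}$ with probability at least

$$
\theta^7(1-2\theta)^{4h}\ge\theta^7/2 .
$$

*Variance.* Divide each measured summand by its probability of being measured. This gives an unbiased estimator $De_{\mathbf v}$ of $H_{\mathbf v}$.

For $t\le k$, the flipped mode in slot $t$ lies in $A_{v_t}$. Apply Lemma 1 to $D$ with $A_t=A_{v_t}$ and $u_t=1+|T\cap A_{v_t}|$. This yields

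$$
\Phi_{\rm all}(H_{\mathbf v})\le Ch^{14}\,W_{\mathbf v}L_{\mathbf v},
$$

where

$$
W_{\mathbf v}=\sum_{j:\mathbf v\in\mathcal V_j}w_{S_j}|c_j|,\qquad
L_{\mathbf v}=\mathbb E_T\prod_{t=1}^4e_{v_t}\big(1+|T\cap A_{v_t}|\big).
$$

The bound on $|\mathcal V_j|$ gives $\sum_{\mathbf v}W_{\mathbf v}\le(h+1)^4\|c\|_*^2$. Equation (C1) gives

$$
\sum_{\mathbf v}L_{\mathbf v}\le\mathbb E_T\big(1+|T|+2h|T|\big)^4\le(3h)^4\Lambda .
$$

Finally, subadditivity and Cauchy–Schwarz imply

$$
\Phi_{\rm all}(H_k)\le Ch^{14}\Big(\sum_{\mathbf v}\sqrt{W_{\mathbf v}L_{\mathbf v}}\Big)^2\le Ch^{22}\,\|c\|_*^2\,\Lambda .\qquad∎
$$
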